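\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\ov}{\trianglerighteq}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\lele}{\mathrm{ll}}
\newcommand{\rk}{\mathrm{rk}}

\title{Faster Algorithms for ll-closed Temporal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodirsky and K\'ara decide the satisfiability of ll-closed temporal constraints with $n$ variables and input size $m$ in time $O(nm)$. We give a deterministic algorithm that takes time $O(nm\sqrt{\log\log n/\log n})$ for both of their input representations. For fixed $k\geq 2$, if the constraints have arity at most $k+1$ or are ll-Horn clauses with at most $k$ order literals, we obtain the bound $O((m+n^{1+1/k}m^{1-1/k})\log^3 n)$. This second bound holds even if the constraints arrive one at a time and a solution has to be maintained. For every finite ll-closed language it saves a polynomial factor when $m\geq n^{1+\delta}$ for a constant $\delta>0$. We also exhibit a finite ll-closed language for which a running time of $O(m^{2-\varepsilon})$ on all instances would give the same running time for B\"uchi games with $m$ edges.
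\end{abstract}

\noindent\textbf{Keywords:} constraint satisfaction, temporal reasoning, ll-Horn formulas, incremental algorithms, sunflowers, B\"uchi games

\section{Introduction}

In planning and scheduling one often knows something about the order of events without knowing when they take place. Such knowledge can be written as a set of constraints over a \emph{temporal constraint language}, that is, over relations that are first-order definable in $(\mathbb Q,<)$. The basic task is to find out whether the constraints can be satisfied. Classical languages for which this takes polynomial time are the point algebra~\cite{vanBeek}, the Ord-Horn class of Nebel and B\"urckert~\cite{NB}, and the AND/OR precedence constraints from scheduling~\cite{MSS}.

Bodirsky and K\'ara~\cite{BK} found a common generalization of these three, the language of \emph{ll-closed} relations. It is one of the maximal tractable temporal languages~\cite{BKclass}. Their algorithm runs in time $O(nm)$, where $n$ is the number of variables and $m$ is the size of the input. It accepts constraints given as lists of weak linear orders, and also constraints given as so-called ll-Horn formulas. In linear time it either settles the instance or finds variables that are equal in all solutions. In the second case it identifies these variables and starts again, which can happen $n-1$ times.

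Other ways to solve ll-closed constraints have been found since. For finite languages the problem can be expressed in fixed-point logic~\cite{BR}, and Mottet and Zhuk have given algorithms based on sampling (see the account in~\cite{BG}). To our knowledge, $O(nm)$ has remained the best bound on the running time. For the Ord-Horn fragment one can do better, since there it suffices to maintain the strong components of a growing digraph, and fast algorithms for this are known~\cite{BFGT,CKLMP}. We claim nothing new for that fragment. The graph algorithms do not apply to a constraint such as $x>y\vee x>z\vee x=y=z$, which is ll-closed.

We present two deterministic algorithms. The first is for constraints of arity at most $k+1$, or ll-Horn clauses with at most $k$ order literals, where $k\geq 2$ is fixed. It runs in time
\[
O\big((m+n^{1+1/k}m^{1-1/k})\log^3 n\big)
\]
(Theorem~\ref{thm:bounded}). For a finite language of maximal arity $r\geq 3$ and instances without repeated constraints, the bound in terms of $n$ thus drops from $O(n^{r+1})$ to $O(n^r\log^3 n)$, which is nearly the time needed to read a dense instance. The algorithm is also \emph{incremental}: within the same total time it can receive the constraints one by one, and after each of them it either holds a solution or reports that there is none.

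The second algorithm needs no restriction on the constraints or on their density. For both representations from~\cite{BK} it runs in time
\[
O\big(nm\sqrt{\log\log n/\log n}\,\big)
\]
(Theorem~\ref{thm:general}). So the bound $O(nm)$ is improved in its full generality, although by a much smaller factor.

Several ideas come from earlier work. The contraction of sink components is from~\cite{BK}. Bender, Fineman, Gilbert, and Tarjan~\cite{BFGT} label each vertex of a dense digraph with a lower bound on the number of vertices that reach it, and they raise labels by counting incoming arcs at geometric scales. We extend their method from arcs to disjunctions. Their count fails for disjunctions, because one variable can satisfy many of them. We restore it by keeping the disjunctions partitioned into sunflowers in the sense of Erd\H{o}s and Rado~\cite{ER}, and we justify the labels by closure under lexicographic products. The second algorithm adapts two devices from the study of B\"uchi games: exhaustive search for small obstructions~\cite{CJH,CHP}, and postponing vertices of large out-degree~\cite{CH}.

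We do not obtain a polynomial improvement when $m=O(n)$, and Section~\ref{sect:buchi} identifies an obstacle. B\"uchi games reduce in linear time to the constraint satisfaction problem of a fixed finite ll-closed language. For games with $n$ vertices of constant out-degree, the best bound that we know of is $O(n^2/\log n)$~\cite{CJH,CHP}.

\section{Temporal Constraint Languages}\label{sect:tcl}

Whether a tuple belongs to a temporal relation depends only on the weak linear order of its entries. We may therefore take values from any linear order. For tuples or assignments $s,t$ we write $\lex(s,t)$ for $x\mapsto(s(x),t(x))$, with pairs ordered lexicographically. The \emph{kernel} of a tuple or assignment is the partition of its domain into sets of equal value.

Following~\cite{BK}, let $\lele$ be a binary operation on $\mathbb Q$ that orders pairs $(a,b)$ as follows. The pairs with $a\leq 0$ come first, ordered by $a$ and then by $b$. The pairs with $a>0$ follow, ordered by $b$ and then by $a$. A temporal relation is \emph{ll-closed} if it is closed under componentwise application of $\lele$. It is then closed under $\lex$ too, as one sees by shifting the first tuple below $0$.

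An \emph{instance} $\Phi$ is a finite set of ll-closed constraints on a set $V$ of $n$ variables. We use the two representations from~\cite{BK}. In the first, each constraint comes with the list of the weak linear orders of all tuples in its relation, each stored as a tuple of ranks. In the second, each constraint is an \emph{ll-Horn clause}
\begin{align}
E&\rightarrow(x>y_1\vee\dots\vee x>y_l),\quad\text{or}\label{eq:strict}\\
E&\rightarrow(x>y_1\vee\dots\vee x>y_l\vee x=y_1=\dots=y_l),\label{eq:weak}
\end{align}
where $l\geq0$ and the \emph{premise} $E$ is a possibly empty conjunction of equalities between variables. Conjunctions of such clauses define exactly the ll-closed relations~\cite{BK}.

\begin{definition}
An instance has \emph{fan-in at most $k$} if it is given by lists and all arities are at most $k+1$, or if it is given by clauses and $l\leq k$ in all of them. The premises may have any length.
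\end{definition}

The \emph{size} $m$ of an instance is $n$ plus the number of occurrences of variables plus the number of entries of the listed tuples. Running times refer to a RAM with words of $O(\log m)$ bits. Logarithms are binary, and we assume that $n$ exceeds a suitable constant.

\section{ll-closed Constraints and Rules}\label{sect:rules}

In this section we reduce both representations to constraints of a single kind.

\begin{definition}
A \emph{rule} $x\ov S$ has a variable $x$ as its \emph{head} and a set $S$ of variables as its \emph{body}. An assignment $s$ satisfies it if $s(x)>s(y)$ for some $y\in S$, or $s(x)=s(y)$ for all $y\in S$. Its \emph{fan-in} is $|S|$.
\end{definition}

Thus $x\ov\{y\}$ means $x\geq y$. Deleting $x$ from $S$ does not change the meaning of a rule, and a rule with empty body always holds. We therefore delete heads from bodies and discard rules with empty body. A constant assignment satisfies all rules. If $s$ and $t$ satisfy a rule, then so does $\lex(s,t)$: either $s$ puts a body variable below the head, or $s$ is constant on the rule and $t$ decides all comparisons.

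\begin{definition}
A \emph{knot} in a set of rules is a non-empty set $K$ of variables, with one of the rules $x\ov S_x$ for each $x\in K$, such that all $S_x$ are subsets of $K$ and the digraph on $K$ with the arcs $(x,y)$, $y\in S_x$, is strongly connected.
\end{definition}

The number of variables of a knot exceeds the fan-in of each of its rules, so it is at least two.

\begin{example}
The rules $x\ov\{y,z\}$, $y\ov\{x\}$, $z\ov\{x\}$ form a knot. The first two alone have the injective solution $z<x<y$.
\end{example}

The next lemma is the sink component argument of~\cite{BK}, stated for rules.

\begin{lemma}\label{lem:knot}
Every solution of a set of rules is constant on each of its knots. In linear time one can find either a knot or an injective solution.
\end{lemma}

\begin{proof}
If $x$ has the least value in a knot, then all variables of $S_x$ have this value too. Strong connectivity gives the first claim.

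For the second, repeatedly mark a variable $x$ such that every rule with head $x$ has a marked body variable. With one counter per variable this takes linear time. If all variables get marked, the order of marking is an injective solution. Otherwise choose for each unmarked variable a rule with this head and with no marked body variable. In the resulting digraph, a strong component without outgoing arcs is a knot.
\end{proof}

Our algorithms maintain a partition of $V$ into \emph{classes}, initially singletons. Each class is named after one of its members, and the names are the \emph{current variables}. The \emph{current form} of a rule is obtained by replacing each variable by the name of its class. To \emph{contract} a knot we unite its classes and keep the name of a largest one. There are fewer than $n$ contractions, and each variable of $V$ is renamed at most $\log n$ times.

We now show how to read rules off a list of orders. Let $R\subseteq\mathbb Q^U$ be an ll-closed relation that contains an injective tuple. Write each injective tuple of $R$ as the word that lists $U$ by increasing value, and let $L$ be the set of these words. By a \emph{prefix} we mean a prefix of a word in $L$. For a prefix $u$, let $A(u)$ be the set of all $y$ such that $uy$ is a prefix. Let $\mathcal R(L)$ consist of the rules
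\[
x\ov A(u)\qquad\text{where $A(u)\neq\emptyset$, $x\notin A(u)$, and $x\in A(uy)$ for all $y\in A(u)$.}
\]
These rules correspond to the critical circuits of an antimatroid~\cite{KLS}. We need that they also hold for the non-injective tuples of $R$.

\begin{lemma}\label{lem:words}
Every tuple of $R$ satisfies $\mathcal R(L)$, and every injective tuple that satisfies $\mathcal R(L)$ is in $R$. The rules have total size $O(|U||L|)$ and can be computed from $L$ in time $O(|U||L|\log(2|U|))$.
\end{lemma}

\begin{proof}
Let $u$ be a prefix and let $w\in L$. Shift a tuple whose word starts with $u$ so that exactly the letters of $u$ have values at most $0$, and apply $\lele$ to it and a tuple for $w$. This shows:
\begin{equation}\label{eq:shuffle}
\text{$u$, followed by the remaining letters in the order of $w$, is a word of $L$.}
\end{equation}

Suppose that $t\in R$ violates a rule $x\ov A(u)$ of $\mathcal R(L)$. Then $t(x)\leq t(y)$ for all $y\in A(u)$, with strict inequality for some $y_0$. Let $t_0\in R$ be an injective tuple whose word starts with $uy_0x$. The tuple $\lex(t,t_0)\in R$ is injective, and in its word $w$ the letter $x$ precedes all of $A(u)$. As $x$ does not occur in $u$, the first letter of $w$ outside $u$ is not in $A(u)$. This contradicts~\eqref{eq:shuffle}.

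Now let $w\notin L$ be the word of an injective tuple. Let $v$ be its longest initial segment that is a prefix, and let $x$ be the next letter of $w$. Then $x\notin A(v)$. Extend $v$ to a longest prefix $u$ such that $x$ is neither in $u$ nor in $A(u)$. Then $A(u)\neq\emptyset$, and by maximality $x\in A(uy)$ for all $y\in A(u)$. So $x\ov A(u)$ is in $\mathcal R(L)$. The word $w$ violates it, because no letter of $v$ is in $A(u)$.

The prefixes form a tree with at most $|U||L|+1$ nodes, which can be built in the stated time. The rules for $u$ are found by counting the last letters of the grandchildren of $u$. The body of $x\ov A(u)$ is charged to the nodes $uyx$ with $y\in A(u)$, and no node is charged twice.
\end{proof}

\begin{proposition}\label{prop:translator}
For each of the two representations there is a procedure, the \emph{translator}, that receives constraints one at a time, is told about all contractions, and reacts to both by emitting rules or by rejecting. Let $\Phi$ be the set of constraints received so far, and assume that only variables that are equal in all solutions of $\Phi$ are ever contracted. Then the following holds.
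\begin{itemize}
\item[(a)] $\Phi$ implies all emitted rules. If the translator rejects, $\Phi$ has no solution.
\item[(b)] If the translator has finished reacting and has not rejected, then every injective solution of the current forms of the emitted rules, extended to the classes, is a solution of $\Phi$.
\item[(c)] The emitted rules have total size $O(m)$, and the total time is $O(m\log^2n)$. If $\Phi$ has fan-in at most $k$, where $k\geq1$, then so do the rules.
\end{itemize}
\end{proposition}

\begin{proof}
First consider clauses. Clause~\eqref{eq:weak} is $E\rightarrow x\ov\{y_1,\dots,y_l\}$. Clause~\eqref{eq:strict} is the conjunction of this implication and
\[
(E\wedge x=y_1\wedge\dots\wedge x=y_l)\rightarrow\mathtt{false}.
\]
The translator waits until each equality of a premise has both of its variables in one class, and then emits the rule or rejects. An equality is tested when it arrives and whenever one of its variables is renamed. This gives (a) and (c). The assignment in (b) satisfies exactly those premises that the translator has acted on, so (b) holds too.

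Now consider a constraint of arity $r$ with a list of $p$ orders. The classes induce a partition $\pi$ of its $r$ positions. Call a listed order \emph{compatible} if it is constant on each part of $\pi$. If no order is compatible, we reject. Otherwise let $\rho$ be the kernel of a compatible order with the largest number of distinct values. The lexicographic product of two compatible orders is listed and compatible, and its kernel is the common refinement of their kernels. Hence $\rho$ refines the kernel of every compatible order, and in particular $\rho$ is unique.

On arrival of the constraint, and whenever $\rho$ changes, we emit $O(r)$ rules of fan-in one which say that the variables in each part of $\rho$ are equal. Identifying the positions in each part gives an ll-closed relation whose injective tuples correspond to the listed orders with kernel $\rho$. We also emit the rules $\mathcal R(L)$ for this relation, using one variable for each part.

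Every solution of $\Phi$ induces a compatible order. It is thus constant on the parts of $\rho$, and (a) follows from Lemma~\ref{lem:words}. An assignment as in (b) has kernel $\pi$ on the positions and satisfies the emitted equalities. So $\pi=\rho$, and by Lemma~\ref{lem:words} it satisfies the constraint.

The partition $\rho$ only becomes coarser, so each listed order contributes to at most one set $L$. The emitted rules therefore have total size $O(rp)$, take time $O(rp\log n)$ to compute, and have fan-in at most $\max(1,r-1)$. To maintain $\rho$, keep the compatible orders sorted by their number of values. Two parts of $\pi$ are united fewer than $r$ times, and each time we filter the list in time $O(p)$. We detect these events with a balanced search tree of the names occurring in the constraint. It is updated $O(r\log n)$ times, at cost $O(\log n)$ each. Summing over the constraints gives (c).
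\end{proof}

By Lemma~\ref{lem:knot} and (a), the assumption of the proposition holds as long as we only contract knots of rules that $\Phi$ implies. All our algorithms do so. In a solution obtained from (b), two variables are therefore equal only if they are equal in all solutions.

\section{An Algorithm for Bounded Fan-in}\label{sect:bounded}

In this section we receive up to $c$ rules of fan-in at most $k$ one at a time, where $k\geq2$. After each rule we want to contract knots until there is an injective solution on the current variables. We store the current forms of the rules, without duplicates. When a name disappears, the rules that contain it are deleted and inserted again in their new form. So there are $O(kc\log n)$ insertions and deletions in total. By Lemma~\ref{lem:knot}, the solutions of the received rules are exactly the solutions of the stored rules, extended to the classes. We simply call them \emph{solutions}.

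Section~\ref{sect:general} uses a growing $k$. For this reason, all constants hidden in the notation are absolute up to and including Proposition~\ref{prop:engine}.

Each current variable $x$ has an integer \emph{label} $\ell(x)$, initially $1$. Labels are only ever raised by one, and we only contract variables of equal label. The \emph{rank} of $x$ in a solution $s$ is $\rk_s(x)=|\{v\in V: s(v)\leq s(x)\}|$. Note that this counts original variables. We maintain the invariant
\begin{equation}\label{eq:inv}
\ell(x)\leq\rk_s(x)\qquad\text{for all current variables $x$ and all solutions $s$.}
\end{equation}
New rules and contractions preserve it. Since constant assignments are solutions, it implies $\ell(x)\leq n$.

Write $\ell(S)$ for the least label in $S$, with $\ell(\emptyset)=\infty$. A rule $x\ov S$ is \emph{supported} if $\ell(S)<\ell(x)$. If all rules are supported, ordering the current variables by label, and by name in case of a tie, gives an injective solution. An unsupported rule is a natural reason to raise a label. To avoid inspecting each rule $n$ times we need a second reason.

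\begin{definition}
A \emph{sunflower} is a non-empty set of rules with a common head, together with a set $C$ contained in all their bodies $S$, such that the sets $S\setminus C$ are pairwise disjoint. We call $C$ the \emph{core} and the sets $S\setminus C$ the \emph{petals}.

A variable $x$ with label $\tau$ is \emph{crowded} if it is the head of a sunflower of stored rules with core $C$ and non-empty petals $P_1,\dots,P_j$ such that
\[
\ell(C)\geq\tau,\qquad \ell(P_1)<\tau,\qquad \ell(P_i)\geq\tau+1-j\ \text{ for all } i.
\]
\end{definition}

\begin{example}
Take the rules $x\ov\{z,y_i\}$ for $i=1,2,3$, with $\ell(y_i)=5$, $\ell(x)=7$, and $\ell(z)=9$. All three are supported, but $x$ is crowded. In an injective solution $x$ comes after $z$ or after all the $y_i$, so~\eqref{eq:inv} shows that its rank is at least $8$.
\end{example}

The count in the next proof extends Lemma~6 in the arXiv version of~\cite{BFGT}, which is about acyclic digraphs. Here we also have to deal with solutions that are not injective.

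\begin{lemma}\label{lem:lift}
Assume~\eqref{eq:inv}. Let $W$ be a set of variables with label $\tau$, and let $D=\{y:\ell(y)\leq\tau\}\setminus W$. Suppose that
\begin{itemize}
\item all rules with head in $D$ are supported,
\item each $x\in W$ is crowded or has a chosen unsupported rule $x\ov S_x$, and
\item the chosen rules contain no knot.
\end{itemize}
Then~\eqref{eq:inv} still holds after all labels in $W$ are raised by one.
\end{lemma}

\begin{proof}
Let $t$ give the variables of $D$ distinct values in the order of their labels, and give all other variables one common larger value. Then $t$ is a solution. Indeed, a rule with head in $D$ has a body variable of smaller label, which lies in $D$. Any other rule has a body variable in $D$, or $t$ is constant on it.

Suppose that $\rk_s(x)\leq\tau$ for some $x\in W$ and some solution $s$. Replacing $s$ by the solution $\lex(s,t)$ does not increase any rank. So we may assume that no variable of $D$ shares its value with another current variable. Let $Z$ be the set of all $x\in W$ with $\rk_s(x)=\tau$. By~\eqref{eq:inv}, $Z$ is not empty, and
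\begin{equation}\label{eq:below}
\text{if $x\in Z$ and $s(y)<s(x)$, then $\ell(y)<\tau$, and hence $y\in D$.}
\end{equation}

We claim that no $x\in Z$ is crowded. Otherwise take $C,P_1,\dots,P_j$ from the definition. By~\eqref{eq:below}, no variable of $C$ has a smaller value than $x$. Since $s$ satisfies $x\ov C\cup P_i$ and $P_i\neq\emptyset$, there is $y_i\in P_i$ with $s(y_i)\leq s(x)$. The petal $P_1$ meets $D$, so $s$ is not constant on the first rule, and we can choose $y_1$ with $s(y_1)<s(x)$. Let $y$ have the least value among the distinct variables $y_1,\dots,y_j$. By~\eqref{eq:below} we have $y\in D$. Thus $x$ and the other $j-1$ variables $y_i$ have values larger than $s(y)$ and at most $s(x)$. This gives
\[
\rk_s(x)\geq\rk_s(y)+j\geq\ell(y)+j\geq\tau+1,
\]
a contradiction.

So each $x\in Z$ has a chosen rule, and $\ell(S_x)\geq\tau$. By~\eqref{eq:below} no variable of $S_x$ has a smaller value than $x$, so all of them have the value of $x$. They therefore have rank $\tau$ and label $\tau$, and they are not in $D$. This shows $S_x\subseteq Z$. In the digraph of the chosen rules on $Z$, a strong component without outgoing arcs is a knot, contrary to our assumption.
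\end{proof}

The algorithm will do about as much work for a whole sunflower as for a single rule. The next lemma shows that few sunflowers suffice. Let $q$ be an integer parameter with $2\leq q\leq n$.

\begin{lemma}\label{lem:sunflowers}
In total time $k^{O(1)}2^kc\log^3n$, the stored rules can be kept partitioned into sunflowers as follows.
\begin{itemize}
\item[(a)] Each variable is the head of at most $2kq^{k-1}$ sunflowers with empty core that form its \emph{pool}.
\item[(b)] All other sunflowers are arranged in \emph{groups}. The sunflowers of a group have the same head and the same core, and a group with $g$ rules has at most $4kg/q$ sunflowers.
\item[(c)] A sunflower keeps its head and core while it exists. Altogether, rules enter sunflowers $O(kc\log n)$ times.
\end{itemize}
\end{lemma}

\begin{proof}
We treat each head separately and identify rules with their bodies. We keep every set $C$ with $|C|<k$ contained in fewer than $q^{k-|C|}$ bodies of the pool. A new body $S$ is added to the pool. If some $C\subseteq S$ with $|C|<k$ now lies in exactly $G=q^{k-|C|}$ bodies, we move these bodies to a new group with core $C$. One of them is $S$, so the condition on the pool is restored.

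In the new group, each $y\notin C$ lies in at most $G/q$ bodies. If $|C|+1<k$, this follows from the condition for $C\cup\{y\}$ before the insertion. If $|C|+1=k$, it holds because the bodies are distinct and have at most $k$ elements.

A deleted body is removed from its pool or group. When a group has lost at least half of its bodies, we dissolve it and add the remaining ones to the pool again, one at a time. These additions are paid for by the deletions from the group. So there are $O(kc\log n)$ additions to pools.

It remains to split pools and groups into sunflowers. Put $\Delta=q^{k-1}$ for a pool and $\Delta=G/q$ for a group, so that each variable lies in at most $\Delta$ petals. Let $Q<2k\Delta$ be the least power of two with $Q\geq k\Delta$. We colour the petals with $Q$ colours so that intersecting petals get different colours. The non-empty colour classes are the sunflowers. This gives (a), and it gives (b) because $g>G/2$. A petal is coloured only when its body enters a pool or a group, which gives (c).

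To colour a petal $P$ we use binary search, as in the dynamic edge colouring algorithm of~\cite{BCHN}. For an interval $I$ of colours let $f(I)$ be the sum, over $y\in P$, of the number of colours from $I$ on other petals that contain $y$. The full interval satisfies $f(I)<|I|$. If an interval satisfies this inequality, so does one of its halves. After $\log Q=O(k\log n)$ steps we reach a free colour. With the colours at each variable kept in a balanced search tree with subtree sizes, this takes time $k^{O(1)}\log^2n$.

Finally, a search tree stores, for each set $C$ contained in a body of the pool, the list and the number of these bodies. Updating it costs $k^{O(1)}2^k\log n$ for each body that enters or leaves the pool.
\end{proof}

We can now describe the algorithm. Each rule is \emph{awake} or \emph{asleep}, and it is awake when it enters a sunflower. If a rule with petal $P$ falls asleep while its head has label $\tau$, then $\ell(P)<\tau$, and the rule wakes up when $\ell(P)$ reaches $\tau$. A sleeping rule is therefore supported. To fall asleep, the rule has to obtain from its sunflower the \emph{ticket}
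\[
(i,\lfloor\tau/2^i\rfloor),\qquad\text{where } i=\lfloor\log(\tau-\ell(P))\rfloor.
\]
A rule holds its tickets until it leaves the sunflower. A ticket with first entry $i$ is refused if $3\cdot2^i$ rules of the sunflower already hold it. Tickets play the role of the counters in~\cite{BFGT}.

The \emph{agenda} is a set of sunflowers. A sunflower is put on it when a rule enters the sunflower, when one of its rules wakes up, and when a label in its core is raised. After receiving a rule we call the procedure Repair in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\small
\begin{tabbing}
\qquad\=\quad\=\quad\=\quad\=\kill
\>\textbf{Examine}$(F)$\qquad // $F$ has core $C$, and its head has label $\tau$\\
\>\>If $\ell(C)\geq\tau$ then, while $F$ has an awake rule, say with petal $P$:\\
\>\>\>If $\ell(P)\geq\tau$ then stop and \emph{fail} with this unsupported rule\\
\>\>\>If the ticket of the rule is refused then stop and \emph{fail} with a refusal\\
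\>\>\>Give the rule its ticket and let it fall asleep\\
\>\>Remove $F$ from the agenda\\[1ex]
\>\textbf{Repair}\\
\>\>While the agenda is not empty:\\
\>\>\>$\tau:=$ the least label of the head of a sunflower on the agenda\\
\>\>\>Examine each sunflower on the agenda whose head has label $\tau$\\
\>\>\>$W:=$ the set of heads of the sunflowers that failed\\
\>\>\>Choose one failure for each $x\in W$\\
\>\>\>If the unsupported rules of the chosen failures contain a knot then contract it\\
\>\>\>else raise all labels in $W$ by one
\end{tabbing}
\caption{An incremental algorithm for rules of bounded fan-in.}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:ticket}
A rule never asks for a ticket that it holds. If Examine fails with a refusal, then the head of the sunflower is crowded.
\end{lemma}

\begin{proof}
Suppose that a rule with petal $P$ obtained the ticket $(i,\lfloor\tau'/2^i\rfloor)$ when its head had label $\tau'$, and now asks for $(i,\lfloor\tau/2^i\rfloor)$. It has woken up, so $\tau\geq\ell(P)+2^i\geq\tau'+2^i$. Hence the tickets differ.

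Now suppose that $(i,\lfloor\tau/2^i\rfloor)$ is refused to a rule with petal $P_1$. Together with the holders of this ticket we have $j=3\cdot2^i+1$ rules. Each of them asked for the ticket when the head had some label $\tau'>\tau-2^i$, and at that time its petal $P$ satisfied $\tau'-2^{i+1}<\ell(P)<\tau'$. So $P$ is not empty. Since labels do not decrease, we still have $\ell(P)>\tau-3\cdot2^i=\tau+1-j$. Examine has checked that $\ell(C)\geq\tau$ and $\ell(P_1)<\tau$.
\end{proof}

\begin{proposition}\label{prop:engine}
Let $k\geq2$ and $2\leq q\leq n$. The algorithm contracts only knots, and after each call of Repair all stored rules are supported. For $c$ rules of fan-in at most $k$ its total running time is
\[
k^{O(1)}\big(2^kc+nc/q+n^2q^{k-1}\big)\log^3n .
\]
\end{proposition}

\begin{proof}
If a sunflower with head $x$ and core $C$ is not on the agenda, then $\ell(C)<\ell(x)$ or all its rules are asleep. This is true when it is removed from the agenda, and every event that can make it false puts the sunflower back. In both cases all its rules are supported. Together with Lemma~\ref{lem:ticket}, this shows that the assumptions of Lemma~\ref{lem:lift} hold whenever Repair raises labels. A knot contracted by Repair lies in $W$, so its variables have equal labels. Hence~\eqref{eq:inv} is maintained and no label exceeds $n$. When the agenda is empty, all rules are supported.

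We now count the steps, which also proves termination. By Lemma~\ref{lem:sunflowers}, at most
\[
\sigma=2knq^{k-1}+4kc/q
\]
sunflowers exist at any time, and rules enter sunflowers $M=O(kc\log n)$ times.

Let $X$ be the number of pairs that consist of a sunflower and a raise, during its existence, of the label of its head or of a core variable. There are fewer than $n^2$ raises, so the pools contribute at most $2kn^2q^{k-1}$ pairs. If $y$ is the head or a core variable of a group, then $y$ occurs in all rules of the group. When $\ell(y)$ is raised we charge $4k/q$ to each of these rules. Distinct stored rules stem from distinct received rules. A received rule has at most $k+1$ variables, and the label of the class of each of them is raised fewer than $n$ times. Hence
\[
X\leq 2kn^2q^{k-1}+4k(k+1)nc/q\leq(k+1)n\sigma .
\]

Next we bound the number $T$ of tickets given out. Fix a sunflower $F$ and an $i\leq\log n$. Suppose that, while $F$ exists, rules enter it $M_F$ times and the label $\tau$ of its head is raised $X_F$ times. Divide this time into periods in which $\lfloor\tau/2^i\rfloor$ is constant, and consider the tickets with first entry $i$. By Lemma~\ref{lem:ticket}, the first and the last period account for at most $2M_F$ of them. There are at most $X_F/2^i$ other periods. In each, the number of tickets is at most $3\cdot2^i$ plus the number of rules that leave $F$ in that period. This makes at most $3X_F+3M_F$ tickets. Summing over $F$ and $i$ we get
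\[
T=O((X+M)\log n).
\]

A rule wakes up at most once per ticket, so sunflowers are put on the agenda at most $M+T+X$ times. This also bounds the number of calls of Examine that do not fail. A failure is followed by a raise of the label of its head or by a contraction. So there are at most $X+n\sigma$ failures.

Each of the events just counted costs time $O(k+\log n)$, with the following data structures. The agenda is a balanced search tree ordered by the labels of the heads. Only the keys of failed sunflowers ever change. Each variable has a list of the sunflowers whose core contains it. For each $i$, a sunflower stores its latest ticket with first entry $i$ and the number of holders, and a rule stores its latest ticket with first entry $i$. Entering and leaving a sunflower then cost $O(\log n)$. For waking rules up we keep an $n\times n$ table of doubly linked lists. A rule that falls asleep at label $\tau$ is entered in the list $(y,\tau)$ for each $y$ in its petal with $\ell(y)<\tau$. This list is emptied when $\ell(y)$ reaches $\tau$, and the rule wakes up when its last entry goes. The entries of a rule that leaves its sunflower are deleted. By Lemma~\ref{lem:knot}, the test for a knot takes time $O(k|W|)$, which we charge to the failures.

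The total is $O(n^2+k(X+M+n\sigma)\log^2n)$. Adding the cost from Lemma~\ref{lem:sunflowers}, which also dominates the cost of renaming rules and detecting duplicates, gives the claim.
\end{proof}

\begin{theorem}\label{thm:bounded}
For every fixed $k\geq2$ there is a deterministic algorithm that solves instances of ll-closed constraints of fan-in at most $k$, in either representation, in time
\[
O\big((m+n^{1+1/k}m^{1-1/k})\log^3n\big).
\]
The same bound holds for the total time if the variables are known in advance and the constraints arrive one at a time. After each constraint the algorithm either reports that there is no solution, or it holds a solution whose values can be read in constant time. Two variables are equal in this solution only if they are equal in all solutions.
\end{theorem}

\begin{proof}
We pass each constraint to the translator, each emitted rule to the algorithm of Proposition~\ref{prop:engine}, and each contraction back to the translator, until the translator rejects or nothing is left to do. In the latter case all rules are supported. By Proposition~\ref{prop:translator}, we obtain a solution by giving each variable the value $(\ell(x),x)$, where $x$ is the name of its class. The statement about equalities was noted after that proposition.

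There are $c=O(m)$ rules. Choose $q=\max(2,\min(n,\lceil(m/n)^{1/k}\rceil))$. Then $nc/q$ and $n^2q^{k-1}$ are both in $O(m+n^{1+1/k}m^{1-1/k})$. If $m$ is not known in advance, we start with the estimate $n$. Whenever the input outgrows the estimate, we double the estimate until it suffices and restart. Since $1-1/k\geq1/2$, the bounds for the runs grow geometrically.
\end{proof}

\section{An Algorithm for All ll-closed Constraints}\label{sect:general}

We now drop the bound on the fan-in, and we assume that the whole instance is given at the start. Put $d=m/n$. For a parameter $k$, call an emitted rule \emph{narrow} if its current form has fan-in at most $k$. We maintain the current forms of all emitted rules, with a search tree for each body, in total time $O(m\log^2n)$. The algorithm repeats two steps, and it stops if the translator rejects.
\begin{enumerate}
\item Run the translator and a subroutine that contracts knots of narrow rules, until neither has anything left to do.
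\item Apply Lemma~\ref{lem:knot} to the current forms of all emitted rules. If this gives an injective solution, return it. Otherwise contract the knot that was found.
\end{enumerate}
By Proposition~\ref{prop:translator}, this is correct for every choice of the subroutine. Step~2 takes time $O(m)$, so with no subroutine we recover the bound $O(nm)$. We give two subroutines, each of which reduces the number of executions of Step~2 to $O(n/k)$.

\begin{lemma}\label{lem:dense}
Instances with $\log d\geq\sqrt{\log n\log\log n}$ can be solved in time $O(nm\sqrt{\log\log n/\log n})$.
\end{lemma}

\begin{proof}
The subroutine is the algorithm of Proposition~\ref{prop:engine}. It receives the current form of each emitted rule as soon as the rule is narrow. To contract a knot $\{x_1,\dots,x_j\}$ found in Step~2, we hand it the rules $x_1\geq x_2,\dots,x_{j-1}\geq x_j,x_j\geq x_1$. These are implied by $\Phi$. The subroutine ends with an injective solution on its classes, so it puts $x_1,\dots,x_j$ into one class. There are at most $2n$ additional rules of this kind, and thus $c=O(m)$.

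After Step~1 the narrow rules have an injective solution and hence contain no knot. A knot found in Step~2 therefore has a rule of fan-in larger than $k$, and its contraction removes more than $k$ variables. All executions of Step~2 together cost $O(nm/k)$.

Choose $q=\lceil\log^an\rceil$, where the constant $a$ is so large that the factor $k^{O(1)}\log^3n$ in Proposition~\ref{prop:engine} is $O(q/k)$ for all $k\leq\log n$. Let
\[
k=\Big\lfloor\frac1{a+1}\sqrt{\log n/\log\log n}\Big\rfloor .
\]
Then $k\log q\leq\sqrt{\log n\log\log n}\leq\log d$, so that $n^2q^{k-1}\leq nm/q$. We also have $2^k\leq n/q$. Hence the subroutine takes time $O(nm/k)$ as well.
\end{proof}

\begin{lemma}\label{lem:sparse}
Every instance can be solved in time $O(nm\log(d\log n)/\log n)$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\log n/(10\log(d\log n))\rfloor$. If $k<2$, the bound $O(nm)$ suffices, so let $k\geq2$. Put $B=\lceil dk\rceil$. The \emph{weight} of a current variable is the number of occurrences of members of its class in the rules emitted so far. The variable is \emph{heavy} if its weight exceeds $B$, and \emph{light} otherwise. A knot is \emph{small} if it has at most $k$ variables and at most one of them is heavy. The rules of a small knot are narrow.

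Only $O(n/k)$ knots that are not small can be contracted. This is clear for knots with more than $k$ variables. For the others, consider the sum of $\min(\text{weight},B)$ over all current variables. Emitted rules increase it by $O(m)$ in total. A contraction never increases it, and decreases it by at least $B$ if two heavy variables take part. So there are $O(m/B)=O(n/k)$ such contractions. It remains to give a fast subroutine that leaves no small knot.

Call two narrow rules \emph{adjacent} if their current forms share a light variable. A rule has at most $(k+1)B\leq(d\log n)^2$ neighbours, which we find from lists of occurrences. The rules of a small knot are connected under adjacency. To see this, take a spanning tree of the digraph of the knot that is directed away from its root, with the heavy variable as the root if there is one. For each arc $(x,y)$ of the tree, the rules for $x$ and $y$ share the light variable $y$. So from any rule of a small knot there is a walk of at most $2k$ steps that visits all its rules.

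To \emph{search} from a rule, we enumerate all walks of at most $2k$ steps that start there, and apply Lemma~\ref{lem:knot} to the rules of each walk. This takes time $k^{O(1)}(d\log n)^{4k}=O(\sqrt n)$. The subroutine keeps a queue. A rule is queued when it is first narrow, and again whenever one of its variables is renamed. While the queue is not empty, we search from its first rule. If we find a knot we contract it, and otherwise the rule leaves the queue. Rules whose body has become empty are dropped. There are $O(m\log n)$ searches, and they cost $O(m\sqrt n\log n)=O(nm/k)$.

Suppose that the queue is empty and a small knot exists. Consider the last time that one of its rules left the queue. All its rules were narrow and had their present form at that time, since otherwise one of them would have been queued later. Weights do not decrease, so the knot was small then as well. The search would have found a knot, a contradiction.
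\end{proof}

\begin{theorem}\label{thm:general}
There is a deterministic algorithm that decides whether a set of ll-closed constraints has a solution, and finds one if so, in time
\[
O\big(nm\sqrt{\log\log n/\log n}\,\big).
\]
The constraints may have any arity, and they may be given by lists of weak linear orders or by ll-Horn clauses.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:dense} if $\log d\geq\sqrt{\log n\log\log n}$, and Lemma~\ref{lem:sparse} otherwise.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\Gamma$ be a fixed finite ll-closed language whose relations have arity at most $r$, where $r\geq3$. Instances over $\Gamma$ can be solved in time $O(nm\log\log n/\log n)$. Instances without repeated constraints can also be solved in time $O(n^r\log^3n)$.
\end{corollary}

\begin{proof}
The lists for the relations of $\Gamma$ have constant size, so Theorem~\ref{thm:bounded} applies with $k=r-1$. If $d\geq\log^{4k}n$, its bound is $O(nm/\log n)$. For smaller $d$ we use Lemma~\ref{lem:sparse}. Without repeated constraints we have $m=O(n^{k+1})$, and then $n^{1+1/k}m^{1-1/k}=O(n^{k+1})$.
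\end{proof}

\section{ll-closed Constraints and B\"uchi Games}\label{sect:buchi}

For sparse instances our algorithms save less than a logarithmic factor. In this section we show that a polynomial saving would carry over to a well-studied problem about games.

A \emph{B\"uchi game} is played on a finite digraph in which every vertex has a successor and belongs to one of two players, Eve and Adam. A token starts at a vertex $v_0$, and the owner of the vertex that carries the token moves it along an edge. Eve wins if the token visits a given set $T$ of vertices infinitely often.

Let $\Gamma_B$ consist of $\neq$ and the relations
\[
R(x,y,z):\ x\ov\{y,z\},\qquad\qquad H(x,y,z,w):\ (x=y\wedge x=z)\rightarrow x=w .
\]
All three are defined by ll-Horn clauses with at most two order literals.

\begin{theorem}\label{thm:buchi}
From a B\"uchi game with $e$ edges one can compute in linear time an instance over $\Gamma_B$ of size $O(e)$ that has a solution if and only if Eve has a winning strategy. Hence, if instances over $\Gamma_B$ can be decided in time $O(m^{2-\varepsilon})$ for some $0<\varepsilon\leq1$, then B\"uchi games can be decided in time $O(e^{2-\varepsilon})$.
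\end{theorem}

\begin{proof}
We may assume that every vertex has at most two successors, since a larger choice can be replaced by a binary tree of new vertices outside $T$ with the same owner. A vertex of Eve with successors $y,z$ has the single \emph{option} $\{y,z\}$. A vertex of Adam has the option $\{y\}$ for each successor $y$. We write all options as $\{y,z\}$ and allow $y=z$.

The variables are the vertices and a new variable $\top$. The constraints are
\begin{itemize}
\item $v_0\neq\top$, and $R(\top,v,v)$ for every vertex $v$,
\item $H(\top,y,z,v)$ for every option $\{y,z\}$ of a vertex $v$, and
\item $R(v,y,z)$ and $H(v,y,z,\top)$ for every option $\{y,z\}$ of a vertex $v\notin T$.
\end{itemize}

Let $s$ be a solution and let $U=\{v:s(v)<s(\top)\}$. By the first item, $v_0\in U$ and all vertices outside $U$ have the value of $\top$. By the second, every option of a vertex of $U$ meets $U$. By the third, every option of a vertex $v\in U\setminus T$ contains a vertex whose value is less than $s(v)$. So Eve can keep the token in $U$ in such a way that its value decreases with every move from a vertex outside $T$. This strategy is winning.

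Conversely, let $U$ be the set of vertices from which Eve can win, and suppose that $v_0\in U$. For $v\in U$ let $s(v)$ be the least number of moves within which Eve can force a visit to $T\cap U$. This number is finite. Give $\top$ and all other vertices one common larger value. The constraints in the first item hold. If $v\notin U$, then $v$ has the value of $\top$, which is maximal, so all constraints for $v$ hold. If $v\in U$, every option of $v$ meets $U$, so the constraints in the second item hold. If moreover $v\notin T$, every option contains a vertex of smaller value, so those in the third item hold too.
\end{proof}

\section{Conclusion}

Contracting variables does not force an algorithm for ll-closed constraints to start again. Lower bounds on ranks survive both contractions and new constraints, and sunflowers allow one to maintain them for many disjunctions at once. For bounded fan-in this gives an incremental algorithm that is polynomially faster than $O(nm)$ when $m\geq n^{1+\delta}$. Combined with local search, it gives the bound $O(nm\sqrt{\log\log n/\log n})$ for all instances. By reversing the order, the same results hold for dual ll-closed constraints.

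Two questions remain open. One is whether dense instances of unbounded fan-in admit a polynomial saving. The other is whether sparse instances do; by Theorem~\ref{thm:buchi}, a positive answer would give a truly subquadratic algorithm for B\"uchi games.

\end{document}
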